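\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calN}{\mathcal N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eo}{\epsilon_{\mathrm{opt}}}
\newcommand{\emp}{\widehat{\rho_N}}

\title{A Time-Reversal Proof of the Complexity of\\ Sampler-based Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

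\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xu and Zhu that stochastic gradient descent with a Langevin inner loop finds an $\eo$-stationary point of entropy-regularized Wasserstein distributionally robust optimization (DRO) in $\tilde O(d/\eo^6)$ gradient evaluations. Earlier proofs rest on a continuous-time analysis of the sampler. Ours stays in discrete time. We split the noise of one Langevin step into two halves and apply the chain rule for relative entropy once in each direction. No stochastic calculus, Fokker--Planck equation or optimal transport inequality is needed. The proof retains the polynomial dependence on the smoothness and log-Sobolev constants, and it covers the point initialization that the algorithm uses.
\end{abstract}

\section{Introduction}

Distributionally robust optimization (DRO) trains a model against the least favorable distribution near the data. In its entropy-regularized Wasserstein form, also called Sinkhorn DRO \citep{wang2021}, the task is
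\begin{equation}\label{eq:dro}
\min_{\theta}\Phi(\theta),\qquad
\Phi(\theta):=\max_{\rho}\Big\{\int \ell(\theta,y)\dd\rho(y)-\tfrac1{2\tau}W_\epsilon^2(\emp,\rho)\Big\}.
\end{equation}
Here $\tau,\epsilon>0$ and $\emp$ is an empirical distribution on $\R^d$. The penalty $W_\epsilon^2(\emp,\rho)$ is the infimum of $\int (c+\epsilon\log\Pi)\dd\Pi$ over couplings $\Pi$ of $\emp$ and $\rho$, where $c$ is a transport cost and densities are taken relative to $\emp\otimes\mathrm dy$.

\citet{xu2025} estimate $\nabla\Phi$ by sampling the worst-case distribution with the unadjusted Langevin algorithm (ULA). Their main result, Theorem~5.5, bounds the total complexity by $\tilde O(d/\eo^6)$ under smoothness and a log-Sobolev inequality (LSI). The hard part is the bias of ULA for a non-convex potential. For this they invoke the convergence theorem of \citet{vempala2019} and the transport inequality of \citet{otto2000}.

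We obtain the bias directly. One ULA step for a target $\pi\propto e^{-U}$ can be written as
\begin{equation}\label{eq:split}
Y\quad\longrightarrow\quad M=Y+\sqrt h\,\xi_1\quad\longrightarrow\quad Y'=M-h\nabla U(Y)+\sqrt h\,\xi_2 ,
\end{equation}
with independent standard Gaussians $\xi_1,\xi_2$. Compare this with an ideal triple in which $Y\sim\pi$, the midpoint $M$ is formed in the same way, and $Y'$ is a fresh draw from the posterior of $Y$ given $M$. The ideal triple has the same law when read backwards. The relative entropy between the two triples can therefore be expanded from either end. From the left it is the old KL divergence plus a small error. From the right it is at least the new KL divergence plus a multiple of the Fisher information, up to an error of the same size. Comparing the two gives a descent inequality for ULA.

\paragraph*{Contributions.}
The algorithm and its rate are due to \citet{xu2025}. What we add concerns the proof.
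\begin{enumerate}
\item We replace the continuous-time analysis of the sampler by the three inequalities in Appendix~\ref{ap:step}. Nothing is differentiated in time or integrated by parts, so there is no regularity theory to supply.
\item We account for initialization. The sampler starts at a point mass, whose KL divergence is infinite, and its target moves with $\theta$. The original proof leaves this cost out. We bound it with no further assumption.
\end{enumerate}

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\E|X|^2)^{1/2}$ for random vectors. A function is $L$-smooth if its gradient is $L$-Lipschitz. Measures are identified with their densities.

\subsection{Relative Entropy and the Log-Sobolev Inequality}

Let $\KL(\rho|\pi)=\int\log\frac\rho\pi\dd\rho\ge0$ and $\FI(\rho|\pi)=\int|\nabla\log\frac\rho\pi|^2\dd\rho$. For two laws $P,Q$ of a pair $(A,B)$, factoring the densities gives the \emph{chain rule}
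\begin{equation}\label{eq:chain}
\KL(P|Q)=\KL(P_A|Q_A)+\E_P\,\KL(P_{B|A}\,|\,Q_{B|A}),
\end{equation}
an identity in $[0,\infty]$. In particular, discarding a coordinate cannot increase $\KL$. If $\nu$ has mean $\bar\nu$, then
\begin{equation}\label{eq:mean}
\KL\big(\nu\,|\,\calN(a,hI)\big)=\KL\big(\nu\,|\,\calN(\bar\nu,hI)\big)+\frac{|\bar\nu-a|^2}{2h}\ \ge\ \frac{|\bar\nu-a|^2}{2h},
\end{equation}
because the log-ratio of the two Gaussians is affine.

\begin{definition}[LSI]
A positive, locally Lipschitz density $\pi$ satisfies the $\lambda$-LSI if $\lambda\,\KL(\rho|\pi)\le\FI(\rho|\pi)$ for every positive, locally Lipschitz density $\rho$.
\end{definition}

We quote one classical fact, the \emph{Bakry--\'Emery criterion}: if $-\log\pi$ is $\alpha$-strongly convex, then $\pi$ satisfies the $2\alpha$-LSI (\citealp{bakry1985}; \citealp[Proposition~3.1]{bobkov2000}). It is used once, and Remark~\ref{rm:be} gives an elementary substitute for that use.

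The next lemma is also classical. It is Herbst's argument in the form given by \citet{bobkov1999}, and we include its few lines of proof.

\begin{lemma}\label{lem:herbst}
Let $\pi$ satisfy the $\lambda$-LSI. Then $\int e^{t|y|}\dd\pi<\infty$ for all $t$. For every $L_f$-Lipschitz map $g:\R^d\to\R^p$ and every $\rho$ with a finite first moment,
\[
\Big|\int g\dd\rho-\int g\dd\pi\Big|^2\le\frac{4L_f^2}{\lambda}\,\KL(\rho|\pi).
\]
\end{lemma}

\subsection{The Sampler-based DRO Algorithm}

Put $\beta=2\tau/\epsilon$. The worst-case distribution conditional on a data point $x$ is
\[
\pi_{\theta,x}=\frac{e^{-U_{\theta,x}}}{Z_{\theta,x}},\qquad U_{\theta,x}(y)=\frac{c(x,y)}{\epsilon}-\beta\,\ell(\theta,y);
\]
see Lemma~\ref{lem:grad}. Algorithm~\ref{alg} is Algorithm~3 of \citet{xu2025}, with their inner stepsize written as $\eta=\beta h$. As in their proof, $\theta$ ranges over a whole Euclidean space $\R^p$ and the outer stepsize is constant.

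\begin{algorithm}[h]
\caption{Entropy-regularized Wasserstein DRO with a ULA inner loop}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} $\theta^0$, stepsizes $r,h$, iteration counts $S,T$, number of particles $m$
\FOR{$s=0,\dots,S-1$}
\STATE Draw $x\sim\emp$ and set $y_0^i=x$ for $i=1,\dots,m$
\STATE For $t<T$, set $y^i_{t+1}=y^i_t-h\nabla U_{\theta^s,x}(y^i_t)+\sqrt{2h}\,\xi^i_t$ with fresh $\xi_t^i\sim\calN(0,I)$
\STATE Set $\widehat g^s=\frac1m\sum_{i}\nabla_\theta\ell(\theta^s,y_T^i)$ and $\theta^{s+1}=\theta^s-r\,\widehat g^s$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis of the Langevin Sampler}

In this section $\pi\propto e^{-U}$ is a probability density on $\R^d$, the potential $U$ is $L$-smooth, and $0<h\le 1/(8L)$. The following inequality is the core of the paper. It needs neither convexity nor an LSI for $\pi$.

\begin{proposition}[One-step dissipation]\label{prop:step}
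Let $Y\sim\rho$ have a finite second moment. Let $\rho'$ be the law of $Y-h\nabla U(Y)+\sqrt{2h}\,\xi$, where $\xi\sim\calN(0,I)$ is independent of $Y$. Then
\[
\KL(\rho'|\pi)+\frac h8\,\FI(\rho'|\pi)\ \le\ \KL(\rho|\pi)+32L^2h^2d .
\]
\end{proposition}

The Fisher information is evaluated at the new iterate. Under an LSI the proposition is thus a linear recursion for the KL divergence, and solving it gives the next bound.

\begin{proposition}[ULA started at a point]\label{prop:ula}
Suppose also that $\pi$ satisfies the $\lambda$-LSI. Let $\rho_T$ be the law of ULA after $T\ge1$ steps from a point $x$. Then
\[
\KL(\rho_T|\pi)\le\frac{256L^2hd}{\lambda}+\frac3\lambda\Big(1+\frac{\lambda h}8\Big)^{1-T}\Big(|\nabla U(x)|^2+\frac dh\Big).
\]
\end{proposition}

\section{Optimization Complexity Analysis}

A random point $\theta$ is $\eo$-stationary if $\E|\nabla\Phi(\theta)|^2\le\eo^2$. Complexity is the number of evaluations of $\nabla U_{\theta,x}$ and $\nabla_\theta\ell$. Denote the mean and the bias of the gradient estimate by
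\[
\bar g(\theta)=\E[\widehat g^s\,|\,\theta^s=\theta],\qquad B(\theta)=\bar g(\theta)-\nabla\Phi(\theta).
\]
Like \citet{xu2025} in their proof, we take $\Phi$ to be bounded below, and we fix $\Delta>0$ with $\Phi(\theta^0)-\inf\Phi\le\Delta$. The other hypotheses are their Assumptions~5.1 and~5.3. We omit the clause on sampler accuracy, since the accuracy is what has to be proved.

\begin{assumption}\label{as:outer}
There are positive constants $L_\Phi,L_f,\sigma$ with the following properties.
\begin{enumerate}
\item \textbf{Objective:} $\Phi$ is $L_\Phi$-smooth.
\item \textbf{Gradient oracle:} $y\mapsto\nabla_\theta\ell(\theta,y)$ is $L_f$-Lipschitz for each $\theta$.
\item \textbf{Variance:} $\E\big[|\widehat g^s-\bar g(\theta^s)|^2\,\big|\,\theta^s\big]\le\sigma^2$.
\end{enumerate}
\end{assumption}

For the outer loop we use the descent argument of \citet{ghadimi2013}. We let the bias grow slowly with the distance from $\theta^0$, which will pay for the initialization of the sampler.

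\begin{theorem}[Outer loop]\label{thm:outer}
Let Assumption~\ref{as:outer} hold and let $r\le1/(2L_\Phi)$. Suppose that
\begin{equation}\label{eq:biascond}
|B(\theta)|^2\le\delta^2+\frac{L_\Phi}{rS^2}\,|\theta-\theta^0|^2\qquad\text{for all }\theta.
\end{equation}
Then
\[
\frac1S\sum_{s=0}^{S-1}\E|\nabla\Phi(\theta^s)|^2\le\frac{2\Delta}{rS}+2L_\Phi r\sigma^2+\delta^2 .
\]
\end{theorem}

To verify \eqref{eq:biascond} we need the hypothesis on the inner targets and the known formula for $\nabla\Phi$ \citep{wang2021,wang2025}.

\begin{assumption}\label{as:lsi}
For all $\theta$ and all data points $x$, the potential $U_{\theta,x}$ is $L_U$-smooth and $\pi_{\theta,x}$ is a probability density satisfying the $\lambda_U$-LSI.
\end{assumption}

\begin{lemma}\label{lem:grad}
Under Assumptions~\ref{as:outer} and~\ref{as:lsi}, $\nabla\Phi(\theta)=\E_{x\sim\emp}\int\nabla_\theta\ell(\theta,y)\dd\pi_{\theta,x}(y)$. Moreover, $|\nabla U_{\theta,x}-\nabla U_{\theta^0,x}|\le\beta L_f|\theta-\theta^0|$ everywhere.
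\end{lemma}

\begin{theorem}[Total complexity; Theorem~5.5 of \citealp{xu2025}]\label{thm:main}
Let Assumptions~\ref{as:outer} and~\ref{as:lsi} hold, and put $G_0^2=\E_{x\sim\emp}|\nabla U_{\theta^0,x}(x)|^2$. Given $\eo>0$ and $m\ge1$, run Algorithm~\ref{alg} with
\begin{gather*}
r=\min\Big\{\frac1{2L_\Phi},\frac{\eo^2}{8L_\Phi\sigma^2}\Big\},\qquad
S=\Big\lceil\frac{8\Delta}{r\eo^2}\Big\rceil,\qquad
h=\min\Big\{\frac1{8L_U},\frac{\lambda_U^2\eo^2}{4096L_U^2L_f^2d}\Big\},\\
T=1+\Big\lceil\Big(1+\frac8{\lambda_Uh}\Big)\log\Gamma\Big\rceil,\qquad
\Gamma=2+\frac{24L_f^2}{\lambda_U^2}\Big(\frac{4(G_0^2+d/h)}{\eo^2}+\frac{\beta^2L_f^2rS^2}{L_\Phi}\Big).
\end{gather*}
Stop after $R$ outer steps, where $R$ is independent and uniform on $\{0,\dots,S-1\}$. Then the final iterate $\theta^R$ is $\eo$-stationary. For fixed $m$ the complexity is $\tilde O(d/\eo^6)$. More precisely, for all sufficiently small $\eo$ it is at most an absolute constant times
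\[
m\,L_\Phi\Delta\sigma^2\cdot\frac{L_U^2L_f^2}{\lambda_U^3}\cdot\frac{d}{\eo^6}\,\log\frac1{\eo}.
\]
\end{theorem}

The factor $L_U^2L_f^2/\lambda_U^3$ is the one obtained in the appendix of \citet{xu2025}. That appendix also charges $O(d)$ operations per gradient, which multiplies both their bound and ours by $d$.

\begin{remark}[The output and the domain]
\citet{xu2025} phrase stationarity for the last iterate. Their proof, like ours, bounds the average over $s<S$. This gives stationarity at the random stopping index, and also at some deterministic index below $S$. It cannot hold at an index prescribed by the constants alone. Take $\ell(\theta,y)=\cos\theta$ and a quadratic cost. For any stepsizes and any $S$, the map $\theta^0\mapsto\theta^S$ is continuous and fixes the zeros of $\sin$, so some $\theta^0$ gives $|\Phi'(\theta^S)|=1$. Nor can one allow an arbitrary constraint set with this notion of stationarity: $\ell(\theta,y)=\theta$ on $[0,1]$ has $\Phi'\equiv1$.
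\end{remark}

\begin{remark}[The logarithm]
If $d$ and $\eo$ vary together, the logarithmic factor is $\log\Gamma=O(\log(d/\eo))$. The term $\log d$ comes from the initial KL divergence, which the original proof treats as a constant. With decreasing inner stepsizes the whole logarithm disappears; see Remark~\ref{rm:log}.
\end{remark}

All proofs are in Appendix~\ref{ap:proofs}.

\section{Other Works and Discussion}

The closest DRO analyses are those of \citet{xu2025} and \citet{wang2025}. Both obtain the exponent $6$ for the double-loop method, and both rely on the analysis of \citet{vempala2019}, to whom the bound in Proposition~\ref{prop:ula} is due up to constants and the choice of initialization. That analysis embeds a ULA step in a diffusion with frozen drift and derives a Fokker--Planck equation with a conditional drift. It then differentiates the KL divergence, integrates by parts, bounds $\E|\nabla U|^2$ by Talagrand's inequality, and applies Gr\"onwall's lemma. See \citet{lu2026} for a recent account. The shortest version we know \citep{chewi2022,chewibook} replaces Talagrand's inequality by a second integration by parts and keeps the other steps. \citet{altschuler2024} give a different proof, through a general framework for local errors relative to the diffusion.

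Appendix~\ref{ap:step} has none of these steps. It uses the chain rule, the mean bound \eqref{eq:mean}, a comparison of a Gaussian with a nearly Gaussian posterior, and Tweedie's formula \citep{efron2011}. Tweedie's formula also bounds $\E|\nabla U|^2$, so no separate lemma is needed for that. The price is a larger numerical constant.

The ideal triple is one step of the proximal sampler of \citet{lee2021}, and \citet{liang2023} observed that ULA is an inexact form of that sampler. \citet{chen2022} proved convergence of the exact sampler under an LSI by differentiating along the heat flow. We use only the symmetry of the sampler, and not their theorem. \citet{yu2008} studied exact two-block Gibbs samplers by elementary entropy identities, and \citet{reeves2025} gave a discrete-time information-theoretic analysis of diffusion models. Computing one relative entropy in both directions of time goes back to \citet{follmer1985}. We have not seen these ideas combined to prove Proposition~\ref{prop:step}.

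\appendix

\section{Proofs of Theoretical Results}\label{ap:proofs}

\subsection{Proof of Proposition~\ref{prop:step} (One-step Dissipation)}\label{ap:step}

\begin{proof}
Let $P$ be the law of the triple $(Y,M,Y')$ in \eqref{eq:split}, so that $Y'\sim\rho'$. All expectations are taken for this triple. Let $\gamma$ be the density of $\calN(0,hI)$, and define
\[
Q(y,z,y')=\pi(y)\,\gamma(z-y)\,\pi_z(y'),\qquad
\pi_z(y')=\frac{\pi(y')\,\gamma(z-y')}{(\pi*\gamma)(z)} .
\]
The probability density $Q$ is symmetric in $y$ and $y'$. Put
\[
w=\nabla U(Y')-\nabla U(Y),\qquad v=\nabla\log\frac{\rho'}{\pi}(Y'),\qquad D=L\|Y'-Y\| .
\]
Then $\|w\|\le D<\infty$ and $\|v\|^2=\FI(\rho'|\pi)$. Since $\nabla\gamma(u)=-u\gamma(u)/h$ is bounded, we may differentiate $\rho'(y')=\E\,\gamma(y'-M+h\nabla U(Y))$ under the expectation. This gives Tweedie's formula,
\begin{equation}\label{eq:tweedie}
v=\nabla U(Y')-h^{-1/2}\,\E[\xi_2\,|\,Y'] .
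\end{equation}

\textbf{1. Forward.}
The law of $M$ given $Y$ is the same under $P$ and $Q$. Given $(Y,M)$, the law of $Y'$ is $\calN(M-h\nabla U(Y),hI)$ under $P$ and $\pi_M$ under $Q$. The log-ratio of these two densities is $U(y')-\langle\nabla U(Y),y'\rangle$ plus a constant, so its gradient at $Y'$ is $w$. The potential of $\pi_M$ is strongly convex with constant $1/h-L\ge1/(2h)$. The chain rule and the Bakry--\'Emery criterion give
\begin{equation}\label{eq:forward}
\KL(P|Q)\le\KL(\rho|\pi)+h\|w\|^2\le\KL(\rho|\pi)+hD^2 .
\end{equation}

\textbf{2. Backward.}
By symmetry, under $Q$ we have $Y'\sim\pi$ and $M\,|\,Y'\sim\calN(Y',hI)$. Under $P$ we have $M-Y'=h\nabla U(Y)-\sqrt h\,\xi_2$, so $\E[M-Y'|Y']=h\,(v-\E[w|Y'])$ by \eqref{eq:tweedie}. Discard $Y$, apply the chain rule starting from $Y'$, and use \eqref{eq:mean}:
\begin{equation}\label{eq:backward}
\KL(P|Q)\ge\KL(\rho'|\pi)+\frac h2\big\|v-\E[w|Y']\big\|^2\ge\KL(\rho'|\pi)+\frac h4\|v\|^2-\frac h2D^2 .
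\end{equation}
The last step uses $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$.

\textbf{3. Size of the step.}
By \eqref{eq:tweedie}, $\|\nabla U(Y)\|\le\|w\|+\|\nabla U(Y')\|\le D+\|v\|+\sqrt{d/h}$. Hence
\[
D\le Lh\|\nabla U(Y)\|+L\sqrt{2hd}\le\tfrac18\big(D+\|v\|\big)+(1+\sqrt2)L\sqrt{hd}.
\]
Since $\frac87(1+\sqrt2)<\sqrt8$, we get $D\le\frac17\|v\|+L\sqrt{8hd}$, and so
\begin{equation}\label{eq:size}
D^2\le\tfrac1{16}\|v\|^2+16L^2hd .
\end{equation}

Together, \eqref{eq:forward} and \eqref{eq:backward} give $\KL(\rho'|\pi)+\frac h4\|v\|^2\le\KL(\rho|\pi)+2hD^2$. Inserting \eqref{eq:size} proves the claim.
\end{proof}

\begin{remark}[Optional: avoiding the Bakry--\'Emery criterion]\label{rm:be}
The last line of the proof only needs \eqref{eq:forward} with $\frac32hD^2$ in place of $hD^2$. This follows from the rotation argument of Maurey and Pisier \citep{pisier1986}. Condition on $(Y,M)$, and put
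\[
b=\xi_1-\sqrt h\,\nabla U(Y),\qquad F(u)=U\big(Y+\sqrt h(b+u)\big)-\sqrt h\,\langle\nabla U(Y),u\rangle ,
\]
so that $|\nabla F(u)|\le Lh|b+u|$. Let $u,u'$ be independent standard Gaussians. The conditional divergence in Step~1 equals $\E F(u)+\log\E e^{-F(u)}$, which is at most $\log\E e^{F(u')-F(u)}$ by Jensen's inequality.

Write $F(u')-F(u)$ as the integral of $\langle\nabla F(u_\phi),\dot u_\phi\rangle$ along $u_\phi=u\cos\phi+u'\sin\phi$, for $0\le\phi\le\phi_*=\arccos0$. Each pair $(u_\phi,\dot u_\phi)$ has the law of $(u,u')$. Jensen's inequality in $\phi$ and two Gaussian integrals give, with $a=\frac54L^2h^2$,
\[
\E e^{F(u')-F(u)}\le\E e^{\phi_*^2|\nabla F(u)|^2/2}\le\E e^{a|b+u|^2}\le\exp\Big(\frac{a\,(d+|b|^2)}{1-2a}\Big).
\]
Take logarithms and average over $(Y,M)$. Since $a/(1-2a)\le\frac32L^2h^2$ and $D^2=L^2h\,(d+\E|b|^2)$, the result is at most $\frac32hD^2$.
\end{remark}

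\subsection{Proof of Proposition~\ref{prop:ula}}

\begin{proof}
Let $K_t=\KL(\rho_t|\pi)$ and $k(h)=256L^2hd/\lambda$. All iterates have finite second moments, because $\nabla U$ is Lipschitz. Proposition~\ref{prop:step} and the LSI give
\begin{equation}\label{eq:rec}
\big(1+\lambda h/8\big)\big(K_{t+1}-k(h)\big)\le K_t-k(h)\qquad(t\ge1).
\end{equation}
It remains to bound $K_1$. The first iterate $Y_1=x-h\nabla U(x)+\sqrt{2h}\,\xi$ is Gaussian, so
\[
\FI(\rho_1|\pi)^{1/2}=\Big\|\nabla U(Y_1)-\frac{\xi}{\sqrt{2h}}\Big\|
\le(1+Lh)|\nabla U(x)|+(1+2Lh)\sqrt{\frac d{2h}}
\le\frac98|\nabla U(x)|+\sqrt{\frac dh}.
\]
By the LSI and Cauchy--Schwarz, $K_1\le\frac3\lambda(|\nabla U(x)|^2+d/h)$. Now iterate \eqref{eq:rec}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:herbst} and~\ref{lem:grad}}

\begin{proof}[Proof of Lemma~\ref{lem:herbst}]
Let $f$ be bounded and $1$-Lipschitz, and let $\Lambda(t)=\log\int e^{tf}\dd\pi$ for $t>0$. The LSI applied to $\pi^t=e^{tf-\Lambda(t)}\pi$ gives $t\Lambda'-\Lambda\le t^2/\lambda$, that is, $(\Lambda/t)'\le1/\lambda$. Integrating from $0$,
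\begin{equation}\label{eq:mgf}
\Lambda(t)\le t\int f\dd\pi+t^2/\lambda .
\end{equation}
Taking $f=-\min\{|y|,n\}$ and $t=1$, and letting $n\to\infty$, shows $\int|y|\dd\pi\le1/\lambda-\log\int e^{-|y|}\dd\pi<\infty$. By truncation and Fatou's lemma, \eqref{eq:mgf} then holds for every $1$-Lipschitz $f$. This gives the exponential moments.

Next, $0\le\KL(\rho|\pi^t)=\KL(\rho|\pi)-t\int f\dd\rho+\Lambda(t)$. Hence $\int f\dd\rho-\int f\dd\pi\le\KL(\rho|\pi)/t+t/\lambda$. Optimize over $t$, and take $f=\langle u,g\rangle/L_f$ for unit vectors $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grad}]
The inner problem in \eqref{eq:dro} is a maximization over couplings $\Pi=\emp(\mathrm dx)\rho_x(\mathrm dy)$. The value of such a coupling is
\[
-\beta^{-1}\E_x\int(U_{\theta,x}+\log\rho_x)\dd\rho_x=\beta^{-1}\E_x\big[\log Z_{\theta,x}-\KL(\rho_x|\pi_{\theta,x})\big].
\]
So $\rho_x=\pi_{\theta,x}$ is optimal and $\Phi(\theta)=\beta^{-1}\E_x\log Z_{\theta,x}$.

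The mean value theorem for $\theta\mapsto\ell(\theta,y)-\ell(\theta,y')$ shows that $\ell(\theta',\cdot)-\ell(\theta,\cdot)$ is $L_f|\theta'-\theta|$-Lipschitz. This proves the second claim. It also gives $|\ell(\theta',y)-\ell(\theta,y)|\le(C_\theta+L_f|y|)|\theta'-\theta|$ for $\theta'$ near $\theta$. By the exponential moments in Lemma~\ref{lem:herbst} and dominated convergence, we may differentiate $Z_{\theta',x}/Z_{\theta,x}=\int e^{\beta(\ell(\theta',y)-\ell(\theta,y))}\dd\pi_{\theta,x}(y)$ under the integral at $\theta'=\theta$. This proves the first claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer} (Outer Loop)}

\begin{proof}
By \eqref{eq:biascond}, $\bar g=\nabla\Phi+B$ has at most linear growth, so all iterates are square integrable by induction. Let $A=\frac1S\sum_{s<S}\|\bar g(\theta^s)\|^2$. Then $\frac1S\sum_{s<S}\|\widehat g^s\|^2\le A+\sigma^2$. Cauchy--Schwarz gives $\|\theta^s-\theta^0\|^2\le r^2S^2(A+\sigma^2)$ for $s<S$, and hence
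\[
\|B(\theta^s)\|^2\le\delta^2+L_\Phi r(A+\sigma^2).
\]
Smoothness and the identity $2\langle\nabla\Phi,\bar g\rangle=|\nabla\Phi|^2+|\bar g|^2-|B|^2$ yield
\[
\E\Phi(\theta^{s+1})\le\E\Phi(\theta^s)-\frac r2\Big(\|\nabla\Phi(\theta^s)\|^2+\|\bar g(\theta^s)\|^2-\|B(\theta^s)\|^2\Big)+\frac{L_\Phi r^2}2\|\widehat g^s\|^2 .
\]
Sum over $s<S$ and divide by $rS/2$:
\[
\frac1S\sum_{s<S}\|\nabla\Phi(\theta^s)\|^2+A\le\frac{2\Delta}{rS}+\delta^2+2L_\Phi r(A+\sigma^2).
\]
Since $2L_\Phi r\le1$, the terms containing $A$ can be dropped.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} (Total Complexity)}

\begin{proof}
By Lemma~\ref{lem:grad}, $B(\theta)$ is the average over $x$ of the sampler's error on the $L_f$-Lipschitz map $\nabla_\theta\ell(\theta,\cdot)$. The same lemma gives $\E_x|\nabla U_{\theta,x}(x)|^2\le2G_0^2+2\beta^2L_f^2|\theta-\theta^0|^2$. Since $\log(1+u)\ge u/(1+u)$, the choice of $T$ ensures $(1+\lambda_Uh/8)^{T-1}\ge\Gamma$. Jensen's inequality, Lemma~\ref{lem:herbst} and Proposition~\ref{prop:ula} now give
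\begin{align*}
|B(\theta)|^2&\le\frac{1024L_f^2L_U^2hd}{\lambda_U^2}+\frac{24L_f^2}{\lambda_U^2\,\Gamma}\Big(G_0^2+\frac dh+\beta^2L_f^2|\theta-\theta^0|^2\Big)\\
&\le\frac{\eo^2}4+\frac{\eo^2}4+\frac{L_\Phi}{rS^2}|\theta-\theta^0|^2 .
\end{align*}
Theorem~\ref{thm:outer} applies with $\delta^2=\eo^2/2$. By the choice of $r$ and $S$,
\[
\E|\nabla\Phi(\theta^R)|^2\le\frac{\eo^2}4+\frac{\eo^2}4+\frac{\eo^2}2=\eo^2 .
\]

The algorithm evaluates at most $mS(T+1)$ gradients. With the other constants fixed, $\Gamma=O(d^2\eo^{-4}+\eo^{-6})$. So for all sufficiently small $\eo$ we have $\log\Gamma\le7\log(1/\eo)$ and
\[
S=O\Big(\frac{L_\Phi\Delta\sigma^2}{\eo^4}\Big),\qquad
T=O\Big(\frac{L_U^2L_f^2\,d}{\lambda_U^3\,\eo^2}\log\frac1{\eo}\Big),
\]
with absolute implied constants. Multiplying gives the stated complexity.
\end{proof}

\begin{remark}[Optional: removing the logarithm]\label{rm:log}
Decreasing stepsizes are a known way to remove such factors \citep{dalalyan2019}. Let $h_j=2^{-j}/(8L_U)$. First take $1+\lceil(1+8/(\lambda_Uh_0))\log\Gamma\rceil$ inner steps of size $h_0$. Then, for $j=1,2,\dots$, take $\lceil(1+8/(\lambda_Uh_j))\log4\rceil$ steps of size $h_j$, and stop after the first stage with $h_j\le h/2$. By Proposition~\ref{prop:ula}, \eqref{eq:rec} and induction, the KL divergence after stage $j$ is at most
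\[
2k(h_j)+\frac{3}{\lambda_U\Gamma}\Big(|\nabla U_{\theta,x}(x)|^2+\frac dh\Big).
\]
At the last stage $2k(h_j)\le k(h)$, so the bound on $B(\theta)$ above is unchanged. The stages together take $O(\log\Gamma+d/\eo^2)=O(d/\eo^2)$ steps. Under the same assumptions, this variant therefore has complexity $O(d/\eo^6)$, uniformly in $d\ge1$ and $\eo\le1$.
\end{remark}

\end{document}
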